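\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{A necessary and sufficient condition on the weights for the convex clustering path to be a hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex clustering assigns a centroid to each observation and penalizes a weighted sum of the Euclidean distances between centroids. Its solution path can be drawn as a dendrogram only if no cluster splits when the penalty grows. Hocking \emph{et al.} conjectured in 2011 that there are no splits for uniform weights or for Gaussian weights. Chiquet \emph{et al.} proved this for uniform weights, and for distance-decreasing weights on the real line. We settle the remaining case in the negative. In dimension at least two, a positive, continuous, nonincreasing kernel yields a hierarchy for all data sets if and only if it is constant. Four points always suffice for a counterexample, and three never do. For positive weights that do not depend on the data, the absence of splits forces the product form $w_{ij}=r_ir_j$, which is also sufficient when the observations carry matching masses. We give a dominance condition certifying that a given cluster will never split. Finally, with Gaussian weights, two fused centroids can later be separated by almost half the diameter of the data, and an independent sample exhibits linearly many splits when the bandwidth is of the order of the spacing between neighbors.
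\end{abstract}

\section{Introduction}
Convex clustering, also called sum-of-norms clustering, replaces the greedy decisions of agglomerative methods by a convex program \cite{Pelckmans05,Lindsten11,Hocking11}. Given observations $x_1,\ldots,x_n\in\R^d$, symmetric weights $w_{ij}\geqslant0$ and a hyperparameter $\lambda>0$, the centroids are
\begin{equation}\label{cc}
u(\lambda)=\mathop{\mathrm{arg\,min}}_{u_1,\ldots,u_n\in\R^d}\ \frac12\sum_im_i\|u_i-x_i\|^2+\lambda\sum_{i<j}w_{ij}\|u_i-u_j\|,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. The masses $m_i>0$ are equal to $1$ unless stated otherwise. Observations with the same centroid form a cluster. In practice the weights decrease with the distance, the standard choice being the Gaussian weights
\begin{equation}\label{gauss}
w_{ij}=\exp(-\gamma\|x_i-x_j\|^2),\qquad\gamma>0,
\end{equation}
often restricted to nearest neighbors \cite{Hocking11,ChiLange15}.

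The \textbf{solution path} is the family $\{u(\lambda):\lambda>0\}$. With positive weights it starts at the observations and ends at a single centroid. If clusters only merge in between, the path is a \textbf{hierarchy}. This property is needed to display the path as a dendrogram \cite{Weylandt20}. It also matters for computation: an algorithm that permanently contracts fused points \cite{Hocking11,Touw22} can follow the exact path only if those points never separate again.

Hocking \emph{et al.} \cite{Hocking11} exhibited a split for hand-picked weights. They observed none for uniform weights or for the weights (\ref{gauss}), and conjectured that these choices exclude splits. Chiquet \emph{et al.} \cite{Chiquet17} proved the uniform case (see also \cite{Jiang20}), and treated all distance-decreasing weights for scalar data. Their results have been taken as support for the absence of splits under nonincreasing weights in general \cite{Touw22}, and splits are reported to be pathological in practice \cite{Weylandt20}. Chi and Steinerberger \cite{ChiStein19} showed that weights reflecting a given partition tree recover that tree, which is a guarantee for suitably structured instances. To our knowledge, the conjecture for Gaussian weights in dimension $d\geqslant2$ has remained open, and no converse to the theorem on uniform weights was known.

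We prove such a converse. As soon as $d\geqslant2$, \textbf{every nonconstant kernel produces a split on some set of four points}. For Gaussian weights this happens for arbitrarily small values of $\gamma\,\mathrm{diam}^2$, that is, for weights arbitrarily close to uniform.

Sec.~\ref{sec2} establishes the necessary and sufficient conditions, first for kernels and then for fixed weights. Sec.~\ref{sec3} relates them to the results of Chiquet \emph{et al.} and Hocking \emph{et al.}, and shows where splits can occur and how large they can be. Sec.~\ref{sec4} extends the analysis to random samples, and Sec.~\ref{sec5} concludes.

\section{Necessary and sufficient condition}\label{sec2}
\begin{definition}
A \textbf{cluster} at $\lambda$ is a maximal set of indices with equal centroids. The path has a \textbf{split} if $u_i(\lambda_1)=u_j(\lambda_1)$ and $u_i(\lambda_2)\neq u_j(\lambda_2)$ for some $i,j$ and $0<\lambda_1<\lambda_2$. Otherwise it is a \textbf{hierarchy}. A \textbf{kernel} is a continuous nonincreasing function $\varphi:(0,\infty)\to(0,\infty)$. For distinct observations it defines the weights $w_{ij}=\varphi(\|x_i-x_j\|)$.
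\end{definition}

\begin{definition}[Notations]
A \textbf{certificate} for $u$ is a family of vectors $z_{ij}=-z_{ji}$ with $\|z_{ij}\|\leqslant1$, equal to $(u_i-u_j)/\|u_i-u_j\|$ when $u_i\neq u_j$, such that
\begin{equation}\label{kkt}
m_i(u_i-x_i)+\lambda\sum_{j\neq i}w_{ij}z_{ij}=0,\qquad i=1,\ldots,n.
\end{equation}
To \textbf{contract} a set $C$ of indices is to minimize (\ref{cc}) under the constraint that its centroids coincide. This is again a problem of the form (\ref{cc}): the masses and weights of $C$ are added, and its observations are replaced by their mass-weighted mean.
\end{definition}

By subdifferential calculus, $u$ solves (\ref{cc}) if and only if it has a certificate. We use four elementary facts.
\begin{itemize}
\item[(F1)] By strong convexity, the solution is unique and continuous in $(x,w,\lambda)$.
\item[(F2)] For fixed weights, a similarity of ratio $c$ applied to the observations acts in the same way on the path, with $\lambda$ replaced by $c\lambda$. This includes the embedding of a plane in $\R^d$.
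\item[(F3)] If all centroids coincide at $\lambda$, they do so at every $\tilde\lambda>\lambda$, with certificate $(\lambda/\tilde\lambda)z$.
\item[(F4)] Let $w_{12}>0$, let $U$ be the solution with $\{1,2\}$ contracted, and suppose that the common centroid $U_0$ of this pair differs from $U_k$ for all $k\geqslant3$. Define $z$ by
\begin{equation}\label{test}
\lambda w_{12}z=m_1(x_1-U_0)-\lambda\sum_{k\geqslant3}w_{1k}\frac{U_0-U_k}{\|U_0-U_k\|}.
\end{equation}
Then $u_1(\lambda)=u_2(\lambda)$ if and only if $\|z\|\leqslant1$. Indeed, if $u_1=u_2$, then $u=U$ and (\ref{kkt}) forces $z_{12}=z$. Conversely, if $\|z\|\leqslant1$, then $z_{12}=z$ completes a certificate of the contracted problem to one of (\ref{cc}).
\end{itemize}
We call a split of the pair $\{1,2\}$ \textbf{strict} if (F4) applies at $\lambda_1$ with $\|z\|<1$.

Our splits come from three centroids that form a small and thin triangle. Let $h=(1,0)$ and $v=(0,1)$. Fix four masses and two numbers $\alpha,\beta>0$. For positive weights $w$ on four points, put
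\[
m_0=m_1+m_2,\qquad W_3=w_{13}+w_{23},\qquad W_4=w_{14}+w_{24}.
\]
For $\varepsilon\geqslant0$, define the vertices and two side directions of the triangle by
\[
o_0=\varepsilon^3v,\quad o_3=-\alpha\varepsilon^2h,\quad o_4=\beta\varepsilon^2h,\qquad
t_3=\frac{\alpha h+\varepsilon v}{\sqrt{\alpha^2+\varepsilon^2}},\quad
t_4=\frac{\beta h-\varepsilon v}{\sqrt{\beta^2+\varepsilon^2}}.
\]
For $e\in\R^2$, consider the observations
\begin{equation}\label{data}
\begin{aligned}
x_1&=o_0+(w_{12}e+w_{13}t_3-w_{14}t_4)/m_1,&\qquad x_3&=o_3-(W_3t_3+w_{34}h)/m_3,\\
x_2&=o_0+(-w_{12}e+w_{23}t_3-w_{24}t_4)/m_2,&x_4&=o_4+(W_4t_4+w_{34}h)/m_4.
\end{aligned}
\end{equation}
If $\|e\|\leqslant1$, then (\ref{kkt}) shows that $u(1)=(o_0,o_0,o_3,o_4)$, with $z_{12}=e$. Finally, let
\[
\xi_0=\frac{W_3-W_4}{m_0},\qquad\xi_3=-\frac{W_3+w_{34}}{m_3},\qquad\xi_4=\frac{W_4+w_{34}}{m_4},
\]
\[
\Gamma=\frac{\xi_4-\xi_0}{\beta}-\frac{\xi_0-\xi_3}{\alpha},\qquad\Delta=w_{13}w_{24}-w_{14}w_{23}.
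\]

\begin{lemma}[Thin triangle property]\label{thin}
Fix the masses, $\alpha$, $\beta$ and a compact set $\mathcal W$ of positive weights. There is a constant $C_0>0$ such that, whenever $w\in\mathcal W$, $\|e\|=1$, $0<\varepsilon\leqslant1$ and
\begin{equation}\label{cond}
\Gamma\,\Delta\,\ip ev>C_0\varepsilon,
\end{equation}
the pair $\{1,2\}$ has a strict split on the path of (\ref{data}), for all $\lambda_1<1<\lambda_2$ sufficiently close to $1$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
The centroids move at bounded speed, but if $\Gamma\neq0$ the sides of the triangle rotate at a speed of order $1/\varepsilon$. The resulting forces cancel to leading order at each vertex. When $\Delta\neq0$, they do not cancel on the points $1$ and $2$ separately, and this pulls the pair apart.
\end{remark}

\begin{lemma}[Stability]\label{stable}
Suppose that four points $y_1,\ldots,y_4\in\R^d$ with weights $\bar w$ have a strict split of $\{1,2\}$ at $\lambda_1<\lambda_2$. There is $\eta>0$ with the following property. Consider an instance with $n\geqslant4$ points and $|w_{ij}-\bar w_{ij}|\leqslant\eta$ for $i,j\leqslant4$. Suppose that, for each $\lambda\in\{\lambda_1,\lambda_2\}$, there are a certificate $z$ and a vector $b$ with
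\[
\Big\|x_i-\lambda\sum_{k>4}w_{ik}z_{ik}-b-y_i\Big\|\leqslant\eta,\qquad i=1,\ldots,4.
\]
Then $u_1(\lambda_1)=u_2(\lambda_1)$ and $u_1(\lambda_2)\neq u_2(\lambda_2)$.
\end{lemma}
\begin{proof}
By (\ref{kkt}), the first four centroids solve the four-point problem with observations $x_i-\lambda\sum_{k>4}w_{ik}z_{ik}$. By (F2) we may translate these by $-b$. The claim at $\lambda_2$ now follows from (F1). At $\lambda_1$, apply (F1) to the contracted problem. For small $\eta$, the centroid $U_0$ remains distinct from $U_3$ and $U_4$, and the vector in (\ref{test}) keeps a norm less than $1$. So (F4) applies.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\varphi$ be a kernel and $d\geqslant2$.
\begin{enumerate}
\item[(a)] If $\varphi$ is not constant on any neighborhood of $\rho>0$, there are four points of the plane, of norm at most $2\rho$, whose path has a strict split.
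\item[(b)] For each $n\geqslant4$, the path is a hierarchy for all sets of $n$ points in $\R^d$ \textbf{if and only if} $\varphi$ is constant.
\item[(c)] For $n\leqslant3$, the path is always a hierarchy.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The observations (\ref{data}) depend on the weights, and the weights must in turn be generated by the observations. We resolve this by a topological argument. Identify the plane with $\mathbb C$, so that $h=1$ and $v=\mathrm i$. Take unit masses, $\alpha=1$, $\beta=2$ and $\nu=(1+\mathrm i)/\sqrt2$. For $0<s\leqslant1$ and $\zeta\in\mathbb C$ near $1$, let $w=w(s,\zeta)$ be the kernel weights of the points
\[
y_1=\rho s\nu,\qquad y_2=-\rho s\nu,\qquad y_3=-\rho,\qquad y_4=\rho\zeta.
\]
Insert these weights in (\ref{data}). The points $x_3$, $x_4$ and $x_0=(x_1+x_2)/2$ do not depend on $e$. Define $S$, $\Psi$ and $e$, which are continuous functions of $(s,\zeta,\varepsilon)$, by
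\begin{align*}
S&=x_0-x_3,\qquad\qquad\Psi=\zeta S-(x_4-x_0),\\
2w_{12}e&=2s\nu S+(w_{23}-w_{13})t_3+(w_{14}-w_{24})t_4.
\end{align*}
This choice of $e$ gives $x_1-x_2=2s\nu S$. Hence, if $\Psi=0$, then $x_j=x_0+(S/\rho)y_j$ for $j=1,\ldots,4$. By (F2) and Lemma~\ref{thin}, it is enough to find $(s,\zeta)$ and a small $\varepsilon>0$ for which $\Psi=0$, $|e|=1$, $S\neq0$ and (\ref{cond}) holds.

We first take $\varepsilon=0$. Then $t_3=t_4=1$, $S$ is real, and
\begin{equation}\label{psi}
\Psi=(\zeta-1)S+2(W_3-W_4).
\end{equation}
At $\zeta=1$ the points $y_j$ form a parallelogram, with
\[
w_{13}=w_{24}=a:=\varphi(\rho|1+s\nu|),\qquad w_{14}=w_{23}=b:=\varphi(\rho|1-s\nu|).
\]
Since $|1-s\nu|<1<|1+s\nu|$, the assumption on $\rho$ gives $a<b$. Moreover,
\[
S=a+b+w_{34}>0,\qquad\Gamma=-S/2,\qquad\Delta=a^2-b^2,\qquad w_{12}e=s\nu S+b-a.
\]
In particular $\Gamma\Delta\im e>0$. As $s\to0$, we have $w_{12}e\to0$ and $w_{12}\geqslant\varphi(2\rho)$, so $|e|<1$ at some $s_0\in(0,1)$. At $s=1$, we have $w_{12}=w_{34}<S$, so $|e|>1$.

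By compactness, there is $\eta_1\in(0,1/4)$ such that, for $s\in[s_0,1]$, $|\re\zeta-1|\leqslant\eta_1$ and $|\im\zeta|\leqslant\eta_1$,
\begin{equation}\label{signs}
\re S>0,\qquad\Gamma\Delta\im e>0,\qquad|e|<1\text{ if }s=s_0,\qquad|e|>1\text{ if }s=1.
\end{equation}
For real $\zeta\geqslant3/4$, both distances $|\zeta\pm s\nu|$ increase with $\zeta$, because $\re(s\nu)<3/4$. Thus $W_3-W_4$ is nondecreasing in $\zeta$ and vanishes at $\zeta=1$. By (\ref{psi}), $\re\Psi$ is positive at $\zeta=1+\eta_1$ and negative at $\zeta=1-\eta_1$. For some $\eta_2\in(0,\eta_1]$, these signs persist on the corresponding faces of the box
\[
(s,\re\zeta,\im\zeta)\in[s_0,1]\times[1-\eta_1,1+\eta_1]\times[-\eta_2,\eta_2].
\]
Also $\im\Psi=S\im\zeta$. So each component of the map $(|e|-1,\re\Psi,\im\Psi)$ is negative on the lower face, and positive on the upper face, of the corresponding coordinate.

These inequalities and those of (\ref{signs}) are strict and hold on compact sets. They therefore persist for small $\varepsilon>0$, with $\Gamma\Delta\im e$ bounded below by a positive constant. The weights range over a compact set that does not depend on $\varepsilon$, so (\ref{cond}) holds on the whole box when $\varepsilon$ is small. The Poincar\'e--Miranda theorem \cite{Kulpa97} states that a continuous map on a box with the above signs on its faces has a zero. This proves (a).

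(b) For constant $\varphi$ the path is a hierarchy by \cite{Chiquet17}, or by Theorem~\ref{dom} below. If $\varphi$ is not constant, it fails to be locally constant at some $\rho$. Take the four points of (a), and add the points $x_k=kLh$ for $k=5,\ldots,n$. As $L\to\infty$ the weights stay bounded, so $\|u_i-x_i\|$ stays bounded at $\lambda_1$ and $\lambda_2$ by (\ref{kkt}). For $i\leqslant4<k$ it follows that $w_{ik}z_{ik}\to-\varphi(\infty)h$. This limit does not depend on $i$, so Lemma~\ref{stable} gives a split for large $L$.

(c) By (F3), we need only consider $n=3$ and $u_1=u_2\neq u_3$ at some $\lambda_1$. Put $x_0=(x_1+x_2)/2$. The contracted problem has two points, and $U_0-U_3=\max(1-\lambda/\lambda_*,0)(x_0-x_3)$ for some $\lambda_*>\lambda_1$. For $\lambda<\lambda_*$, subtracting the first two equations of (\ref{kkt}) shows that the vector of (F4) satisfies
\[
2w_{12}z=\frac{x_1-x_2}{\lambda}+(w_{23}-w_{13})\frac{x_0-x_3}{\|x_0-x_3\|}.
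\]
We have $2\ip{x_1-x_2}{x_0-x_3}=\|x_1-x_3\|^2-\|x_2-x_3\|^2$. Since $\varphi$ is nonincreasing, the two terms on the right of the display have a nonnegative inner product. So $\|z\|$ is nonincreasing in $\lambda$, and the pair stays fused on $[\lambda_1,\lambda_*)$. At $\lambda_*$ all centroids coincide by (F1), and (F3) concludes.
\end{proof}

Lemma~\ref{thin} also gives a characterization for weights that are chosen independently of the data.

\begin{theorem}\label{fixed}
Let $d\geqslant2$, $n\geqslant4$ and $w_{ij}>0$ for all $i\neq j$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] For some choice of masses, the path is a hierarchy for all $x_1,\ldots,x_n\in\R^d$.
\item[(ii)] There are $r_1,\ldots,r_n>0$ such that $w_{ij}=r_ir_j$ for all $i\neq j$.
\end{enumerate}
\end{theorem}

\begin{proof}
(ii) $\Rightarrow$ (i). Take $m_i=r_i$ and apply Theorem~\ref{dom} below, in which the left side of (\ref{domcond}) is then zero.

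(i) $\Rightarrow$ (ii). We claim that $w_{ik}/w_{jk}$ does not depend on $k\notin\{i,j\}$. Suppose that this fails for $(i,j)=(1,2)$, and that the ratio is largest at $k=3$. Contract $L=\{4,\ldots,n\}$. The resulting four-point weights have $\Delta>0$. Since $\xi_4>\xi_3$, the number $\Gamma$ cannot vanish for both $(\alpha,\beta)=(1,1)$ and $(\alpha,\beta)=(1,2)$. Hence (\ref{cond}) holds for one of these choices, with $e=v$ or $e=-v$ and $\varepsilon$ small.

Let $\hat u(\lambda)$ and $\hat z(\lambda)$ be the solution and certificate for the observations (\ref{data}). The vectors $\hat z_{4j}(\lambda)$ are continuous at $\lambda=1$, because $\hat u_4(1)$ differs from the other centroids. Keep $x_1,x_2,x_3$, and for $l\in L$ define an observation $x_l$ and a residual $R_l$ by
\[
x_l=\hat u_4(1)+\frac1{m_l}\sum_{j\leqslant3}w_{lj}\hat z_{4j}(1),\qquad
R_l(\lambda)=m_l(\hat u_4(\lambda)-x_l)+\lambda\sum_{j\leqslant3}w_{lj}\hat z_{4j}(\lambda).
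\]
The mass-weighted mean of these $x_l$ is the fourth point of (\ref{data}), so $\sum_{l\in L}R_l(\lambda)=0$. Also $R_l(\lambda)\to0$ as $\lambda\to1$. For $\lambda$ near $1$, the vectors
\[
z_{ll'}=-\frac{R_l-R_{l'}}{\lambda|L|w_{ll'}},\qquad l\neq l'\in L,
\]
have norm at most $1$, and together with $\hat z$ they satisfy (\ref{kkt}) for the $n$ points. The $n$-point path thus agrees with $\hat u$ near $\lambda=1$ and has a split. This contradiction proves the claim.

By the claim, $w_{1j}w_{1k}/w_{jk}$ is unchanged when one of the two distinct indices $j,k\geqslant2$ is replaced. It is therefore a constant $r_1^2$, and $r_j=w_{1j}/r_1$ gives (ii).
\end{proof}

Product weights have $n$ parameters, out of $n(n-1)/2$. So for $n\geqslant4$ and $d\geqslant2$, almost every choice of positive weights admits a split.

\section{Connection with earlier conditions}\label{sec3}
\subsection{Connection with Chiquet et al.'s condition}
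\paragraph*{Chiquet et al.'s condition}
If $w_{ij}=m_im_j$, where the masses are group sizes, the path is a hierarchy in every dimension \cite{Chiquet17}.

We extend this result to a condition on a single cluster, which can be checked from the solution at one value of $\lambda$. Dominance conditions, which bound the effect of the other subgradients by a sum of absolute values, were used to obtain monotone paths for scalar $\ell_1$ penalties in \cite{Duan11,TibTaylor11}. The first sum in (\ref{domcond}) resembles the quantity in the recovery condition of \cite{Sun21}, and we spread a residual over the pairs of a cluster as in \cite{Panahi17,Sun21}. The second term accounts for the rotation of the subgradients.

\begin{theorem}\label{dom}
Let the masses and weights be positive, and let $C$ be a cluster at $\lambda$, with centroid $u_C$ and total mass $M$. For $i,j\in C$ and $k\notin C$, put
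\[
\delta^{ij}_k=\frac{w_{ik}}{m_i}-\frac{w_{jk}}{m_j},\quad W_k=\sum_{l\in C}w_{lk},\quad\ell_k=\|u_C-u_k\|,\quad G^2=\sum_{l=1}^n\frac1{m_l}\Big(\sum_{l'\neq l}w_{ll'}\Big)^2.
\]
Suppose that, for all $i\neq j$ in $C$,
\begin{equation}\label{domcond}
\sum_{k\notin C}|\delta_k^{ij}|+G\bigg(\frac\lambda2\sum_{k\notin C}\frac{(\delta_k^{ij})^2}{W_k\ell_k}\bigg)^{1/2}\leqslant\frac{Mw_{ij}}{m_im_j}.
\end{equation}
Then the centroids of $C$ coincide at every $\tilde\lambda>\lambda$.
\end{theorem}

\begin{proof}
Let $z$ be a certificate at $\lambda$, and write $z_{ik}=s_k$ for $i\in C$ and $k\notin C$. Let $\tilde u$ be the solution at $\tilde\lambda=\lambda+\theta$ with $C$ contracted. Its certificate gives vectors $\tilde z_{ij}$ for the pairs not contained in $C$, with $\tilde z_{ik}=\tilde s_k$ for all $i\in C$. Put $q_i=u_i-\tilde u_i$ and $Q^2=\sum_im_i\|q_i\|^2$.

Both $u$ and $\tilde u$ satisfy the contracted optimality equations. Subtracting these and taking the inner product with $q$ gives
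\[
Q^2+\lambda\sum w_{ij}\ip{z_{ij}-\tilde z_{ij}}{q_i-q_j}=\theta\sum w_{ij}\ip{\tilde z_{ij}}{q_i-q_j}\leqslant\theta GQ,
\]
where the sums run over the unordered pairs not contained in $C$. Each inner product on the left equals
\[
\ip{z_{ij}-\tilde z_{ij}}{u_i-u_j}+\ip{\tilde z_{ij}-z_{ij}}{\tilde u_i-\tilde u_j},
\]
and both terms are nonnegative. For $i\in C$ and $j=k\notin C$, the first term is $\ell_k(1-\ip{s_k}{\tilde s_k})\geqslant\ell_k\|s_k-\tilde s_k\|^2/2$. Since $\theta GQ-Q^2\leqslant\theta^2G^2/4$, we obtain
\begin{equation}\label{rot}
\sum_{k\notin C}W_k\ell_k\|s_k-\tilde s_k\|^2\leqslant\frac{\theta^2G^2}{2\lambda}.
\end{equation}

For $i\in C$, let $b_i=m_i^{-1}\sum_{k\notin C}w_{ik}(\tilde\lambda\tilde s_k-\lambda s_k)$. Then
\[
b_i-b_j=\sum_{k\notin C}\delta_k^{ij}\big(\theta\tilde s_k+\lambda(\tilde s_k-s_k)\big).
\]
By the Cauchy--Schwarz inequality, (\ref{rot}) and (\ref{domcond}), we have $\|b_i-b_j\|\leqslant\theta Mw_{ij}/(m_im_j)$. Define $\tilde z$ inside $C$ by
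\[
\tilde\lambda\tilde z_{ij}=\lambda z_{ij}-\frac{m_im_j}{Mw_{ij}}(b_i-b_j).
\]
These vectors are antisymmetric and have norm at most $1$. For $i\in C$, the left side of (\ref{kkt}) at $\tilde\lambda$, minus its value at $\lambda$, equals
\[
m_i\Big(\tilde u_C-u_C+\frac1M\sum_{j\in C}m_jb_j\Big).
\]
This is zero by the contracted equations for $C$. Hence $\tilde z$ is a certificate for $\tilde u$ in the original problem.
\end{proof}

\begin{corollary}\label{near}
Take unit masses and weights in $[1,1+\delta]$, with $0<\delta\leqslant1/n$. A cluster at $\lambda$ whose centroid is at distance at least $n^4\delta^2\lambda/4$ from all other centroids never splits afterwards. The order $\delta^2$ cannot be improved.
\end{corollary}
\begin{proof}
For $|C|\geqslant2$ we have $W_k\geqslant2$, $G^2\leqslant n^3$ and $|\delta_k^{ij}|\leqslant\delta$. Each term on the left of (\ref{domcond}) is then at most $1$, and the right side is at least $2$.

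For the last statement, take $n=4$, $w_{13}=1+\delta$, all other weights equal to $1$, $(\alpha,\beta)=(2,1)$ and $e=v$. Then $\Delta=\delta$ and $\Gamma\to3/2$ as $\delta\to0$. Lemma~\ref{thin} applies with $\varepsilon=c\delta$ for a constant $c>0$. The cluster $\{1,2\}$ splits immediately after $\lambda=1$, where it is at distance at least $c^2\delta^2$ from the other centroids.
\end{proof}

\begin{remark}
For fixed $n$ and nearly uniform weights, a cluster can therefore split only when another centroid is very close to it. Such an event is easy to miss on a grid of values of $\lambda$.
\end{remark}

\subsection{Connection with Hocking et al.'s conjecture}
\paragraph*{Hocking et al.'s conjecture for Gaussian weights}
With the weights (\ref{gauss}), the path has no split \cite{Hocking11}.

The Gaussian kernel is strictly decreasing, so Theorem~\ref{main}(a) applies with every $\rho>0$. The conjecture thus fails for every $\gamma$, on data of arbitrarily small diameter. Four points are the minimum by Theorem~\ref{main}(c). Dimension two is also the minimum, since decreasing positive kernels give a hierarchy on the line \cite{Chiquet17}. With more points, the splits can be large.

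\begin{theorem}\label{large}
For all $\gamma>0$ and $\eta>0$, there is a finite subset of the plane, of diameter $D$, with the following property. Under the weights (\ref{gauss}), two centroids coincide at some $\lambda_1$ and are at distance at least $(1/2-\eta)D$ at some $\lambda_2>\lambda_1$.
\end{theorem}

\begin{proof}
Rescaling the data lets us choose $\gamma$. Rescaling $\lambda$ lets us multiply all weights by $\exp(\gamma)$. For integers $3\leqslant k<c$ and a real $b>1$, take
\[
x_i=(i,0)\quad(i=1,\ldots,N),\qquad N=2c-1,\qquad x_0=(k,b).
\]
The pairs $\{i,i+1\}$ with $i\geqslant1$ have weight $1$, and the pair $\{0,k\}$ has weight $\omega=\exp(-\gamma(b^2-1))$. The total weight $\tau$ of all remaining pairs satisfies
\[
\tau\leqslant N^2\exp(-3\gamma)+N\omega\exp(-\gamma).
\]

Let $P_\lambda$ map observations to the solution of (\ref{cc}) on the chain $1,\ldots,N$ with unit weights. As a proximal map, it is monotone and nonexpansive. Write $x=(x_1,\ldots,x_N)$. For an integer $2\leqslant l\leqslant c$ and $\lambda=l(l-1)/2$,
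\[
P_\lambda(x)_i=\big(\min(\max(i,l),2c-l),\,0\big),
\]
as shown by the certificate $\lambda z_{i+1,i}=\sum_{j\leqslant i}(P_\lambda(x)_j-x_j)$. With $\lambda_1=k(k-1)/2$ and $\lambda_2=c(c-1)/2$, we get $P_{\lambda_1}(x)_k=(k,0)$ and $P_{\lambda_2}(x)_k=(c,0)$.

Now consider the full problem, and write $z=z_{0k}$. Let $x'$ be obtained from $x$ by adding $\lambda\omega z$ to $x_k$. By (\ref{kkt}), the remaining pairs act as perturbations of the observations whose norms add up to at most $2\lambda\tau$. Hence, by nonexpansiveness,
\begin{equation}\label{approx}
\big\|(u_0-u_k)-\big(x_0-\lambda\omega z-P_\lambda(x')_k\big)\big\|\leqslant2\lambda\tau.
\end{equation}
Suppose that $u_0\neq u_k$ at $\lambda_1$. Then $z$ is the unit vector along $u_0-u_k$, and monotonicity gives $\ip{P_{\lambda_1}(x')_k-P_{\lambda_1}(x)_k}{z}\geqslant0$. Taking the inner product with $z$ in (\ref{approx}) yields $0<b-\lambda_1\omega+2\lambda_1\tau$. Consequently
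\begin{equation}\label{fuse}
\lambda_1(\omega-2\tau)\geqslant b\quad\Longrightarrow\quad u_0(\lambda_1)=u_k(\lambda_1).
\end{equation}
At $\lambda_2$, nonexpansiveness and (\ref{approx}) give
\begin{equation}\label{apart}
\|u_0(\lambda_2)-u_k(\lambda_2)\|\geqslant c-k-2\lambda_2(\omega+\tau).
\end{equation}

Take $c$ large and $k=\lceil c^{3/4}\rceil$, and choose $b$ so that $\omega=2/\lambda_1$. As $\gamma\to\infty$, we have $b\to1$ and $\tau\to0$. So for large $\gamma$, (\ref{fuse}) applies and the right side of (\ref{apart}) is $c-O(c^{3/4})$, while $D=2c-2$.
\end{proof}

\begin{remark}
The proof gives an explicit counterexample to the conjecture. Take $\gamma=10$, the points $(1,0),\ldots,(79,0)$ and the point $x_0=(20,1.22)$. Then $0.00756<\omega<0.00757$ and $\tau<3\cdot10^{-5}$. By (\ref{fuse}), $u_0=u_{20}$ at $\lambda=190\exp(10)$. By (\ref{apart}), $\|u_0-u_{20}\|>8$ at $\lambda=780\exp(10)$.
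\end{remark}

\section{Splits for random samples}\label{sec4}
We now show that splits are not confined to constructed data. Let $x_1,\ldots,x_n$ be independent and identically distributed in $\R^d$. Assume that, on some ball, their law has a density between two positive constants $f_-$ and $f_+$. Consider Gaussian weights whose bandwidth follows the spacing of the sample:
\begin{equation}\label{local}
w_{ij}=\exp\big(-\gamma n^{2/d}\|x_i-x_j\|^2\big).
\end{equation}

\begin{theorem}\label{random}
Let $d\geqslant2$ and $\gamma>0$. There are constants $c>0$ and $0<\lambda_1<\lambda_2$ such that, with probability tending to $1$, at least $cn$ disjoint pairs have equal centroids at $\lambda_1n^{-1/d}$ and different centroids at $\lambda_2n^{-1/d}$. The same holds if the weights (\ref{local}) are set to zero outside the $k$-nearest-neighbor graph, for any $k\geqslant3$.
\end{theorem}

\begin{proof}
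Multiply the data and $\lambda$ by $n^{1/d}$. The weights become (\ref{gauss}). The density of each point now lies in $[f_-/n,f_+/n]$ on a ball $B_n$ whose radius is proportional to $n^{1/d}$.

By Theorem~\ref{main}(a), there are points $y_1,\ldots,y_4$ of norm at most $1/2$ with a strict split at some $\lambda_1<\lambda_2$. Let $\eta$ be given by Lemma~\ref{stable}, and put $\theta=\eta/(2\lambda_2)$. Choose $0<r\leqslant\min(\eta/2,1/2)$ so that the balls $B(y_i,r)$ are disjoint, and so that moving the points inside them changes each weight by at most $\eta$. Let $\psi(t)=\exp(-\gamma(t-1)^2)$, and choose $L\geqslant4$ with
\[
2f_+\int_{\|y\|>L}\psi(\|y\|)\,dy\leqslant\theta/4.
\]
For large $n$, the ball concentric with $B_n$ and of half its radius contains at least $c_1n$ fixed sites at mutual distances greater than $2L$, where $c_1>0$. Call a site $b$ \emph{good} if
\begin{enumerate}
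\item[(i)] $B(b,L)$ contains exactly four sample points, one in each ball $B(b+y_i,r)$;
\item[(ii)] the sum of $\psi(\|x_j-b\|)$ over the points with $L<\|x_j-b\|\leqslant\log n$ is at most $\theta/2$.
\end{enumerate}

If $V_t$ denotes the volume of a ball of radius $t$, the probability of (i) is at least
\[
n(n-1)(n-2)(n-3)\,(f_-V_r/n)^4\,(1-f_+V_L/n)^{n-4},
\]
which exceeds a constant $c_2>0$ for large $n$. Given (i) and the four indices, the other points are independent, with density at most $2f_+/n$ on $B_n$. So (ii) has conditional probability at least $1/2$, by Markov's inequality. The number $Z$ of good sites thus satisfies $\mathbb EZ\geqslant c_1c_2n/2$.

Moving one sample point changes $Z$ by $O((\log n)^d)$. The Efron--Stein inequality gives $\operatorname{Var}Z=O(n(\log n)^{2d})$. Therefore $Z\geqslant c_1c_2n/4$ with probability tending to $1$.

At a good site, the four points are within distance $2$ of each other and at distance more than $3$ from all other points. Their six weights are thus retained in the $k$-nearest-neighbor graph. For large $n$, the total weight from any one of them to the rest of the sample is at most $\theta/2+n\psi(\log n)\leqslant\theta$. Since $r+\lambda_2\theta\leqslant\eta$, Lemma~\ref{stable} provides a splitting pair at every good site.
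\end{proof}

\section{Conclusion}\label{sec5}
In dimension at least two, constant kernels are the only positive, continuous, nonincreasing kernels for which the convex clustering path is always a hierarchy. This disproves the conjecture of Hocking \emph{et al.} for Gaussian weights, with the smallest possible dimension and number of points. For fixed positive weights, the product form that appears in the condition of Chiquet \emph{et al.} is necessary. With Gaussian weights, splits can be large and, at a local bandwidth, numerous. An exact path algorithm must therefore either allow for splits or certify each permanent contraction, for instance by (\ref{domcond}). We have not determined which product weights exclude splits when the masses are prescribed, nor the frequency of splits in random samples at a fixed bandwidth.

\appendix[Proof of Lemma \ref{thin}]
Throughout, the constants in $O(\cdot)$ depend only on the masses, $\alpha$, $\beta$ and $\mathcal W$.

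Contract $\{1,2\}$ in the instance (\ref{data}), and let $x_0$ be the mass-weighted mean of $x_1$ and $x_2$. Denote the solution by $U_0(\lambda),U_3(\lambda),U_4(\lambda)$. At $\lambda=1$ it consists of the three distinct points $o_0,o_3,o_4$. Near this point the objective is smooth with a positive definite Hessian, so the solution is smooth in $\lambda$ near $1$. Let $T_3$, $T_4$ and $T$ be the unit vectors along $U_0-U_3$, $U_4-U_0$ and $U_4-U_3$. Their values at $\lambda=1$ are $t_3$, $t_4$ and $h$. The optimality equations read
\begin{equation}\label{three}
\begin{aligned}
m_0(U_0-x_0)&=-\lambda(W_3T_3-W_4T_4),\\
m_3(U_3-x_3)&=\lambda(W_3T_3+w_{34}T),\\
m_4(U_4-x_4)&=-\lambda(W_4T_4+w_{34}T).
\end{aligned}
\end{equation}
A prime denotes the derivative in $\lambda$ at $\lambda=1$. We need two estimates.

\begin{lemma}\label{speed}
The velocities $U_0'$, $U_3'$ and $U_4'$ are $O(1)$.
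\end{lemma}
\begin{proof}
Let $g$ and $H$ be the gradient and Hessian of the contracted penalty at $U(1)$, and let $\mathcal M$ be the diagonal matrix of masses. Differentiating (\ref{three}) gives $(\mathcal M+H)U'=-g$. Since $H$ is positive semidefinite, $\ip{U'}{\mathcal MU'}\leqslant\|g\|\,\|U'\|$. Finally $g=O(1)$, because its blocks are weighted sums of unit vectors.
\end{proof}

\begin{lemma}\label{rotation}
Let
\[
K_1=\frac\alpha{W_3}+\frac\beta{W_4}+\frac{\alpha+\beta}{w_{34}},\qquad
K_2=\frac1{\alpha^2m_3}+\frac1{\beta^2m_4}+\frac1{m_0}\Big(\frac1\alpha+\frac1\beta\Big)^2.
\]
Then both $W_3T_3'$ and $W_4T_4'$ are equal to $-\dfrac{\Gamma}{(K_1+K_2)\varepsilon}\,v+O(1)$.
\end{lemma}
\begin{proof}
The derivative of a unit vector is orthogonal to it. So there are real numbers $f_3,f_4,f$ with
\begin{equation}\label{fdef}
W_3T_3'=f_3\Big(v-\frac\varepsilon\alpha h\Big),\qquad W_4T_4'=f_4\Big(v+\frac\varepsilon\beta h\Big),\qquad w_{34}T'=fv.
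\end{equation}
Differentiating (\ref{three}) gives
\begin{align*}
m_0U_0'&=-W_3t_3+W_4t_4-f_3(v-\varepsilon h/\alpha)+f_4(v+\varepsilon h/\beta),\\
m_3U_3'&=W_3t_3+w_{34}h+f_3(v-\varepsilon h/\alpha)+fv,\\
m_4U_4'&=-W_4t_4-w_{34}h-f_4(v+\varepsilon h/\beta)-fv.
\end{align*}
By Lemma~\ref{speed}, the horizontal components of the last two equations show that $\varepsilon f_3$ and $\varepsilon f_4$ are $O(1)$. Their vertical components show that
\begin{equation}\label{cycle}
f_3=-f+O(1),\qquad f_4=-f+O(1).
\end{equation}
In particular $F:=\varepsilon f=O(1)$. Write $U_j'=p_jh+q_jv$. The three horizontal components now give, up to errors $O(\varepsilon)$,
\[
p_0=-\xi_0-\frac F{m_0}\Big(\frac1\alpha+\frac1\beta\Big),\qquad p_3=-\xi_3+\frac F{\alpha m_3},\qquad p_4=-\xi_4+\frac F{\beta m_4}.
\]
Therefore
\begin{equation}\label{dyn}
\frac{p_4-p_0}\beta-\frac{p_0-p_3}\alpha=-\Gamma+K_2F+O(\varepsilon).
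\end{equation}

A second relation comes from the geometry of the triangle. Let $\omega_3,\omega_4,\omega$ be the angular velocities of $T_3,T_4,T$. By (\ref{fdef}),
\[
\omega_3=\frac{f_3}{W_3}\sqrt{1+\varepsilon^2/\alpha^2},\qquad\omega_4=\frac{f_4}{W_4}\sqrt{1+\varepsilon^2/\beta^2},\qquad\omega=\frac f{w_{34}}.
\]
A moving vector $(A,B)$ with $A>0$ and slope $\sigma=B/A$ has angular velocity $(B'-\sigma A')/(A(1+\sigma^2))$. For the three sides this gives
\begin{align*}
\alpha\varepsilon^2(1+\varepsilon^2/\alpha^2)\,\omega_3&=q_0-q_3-\frac\varepsilon\alpha(p_0-p_3),\\
\beta\varepsilon^2(1+\varepsilon^2/\beta^2)\,\omega_4&=q_4-q_0+\frac\varepsilon\beta(p_4-p_0),\\
(\alpha+\beta)\varepsilon^2\,\omega&=q_4-q_3.
\end{align*}
Add the first two equations, subtract the third and divide by $\varepsilon$. The $q_j$ cancel, and (\ref{cycle}) yields
\[
-K_1F+O(\varepsilon)=\frac{p_4-p_0}\beta-\frac{p_0-p_3}\alpha.
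\]
Comparison with (\ref{dyn}) gives $F=\Gamma/(K_1+K_2)+O(\varepsilon)$. The lemma follows from (\ref{fdef}) and (\ref{cycle}).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{thin}}]
For $\lambda$ near $1$, (F4) applies with
\[
w_{12}z(\lambda)=\frac{m_1}\lambda(x_1-U_0)-w_{13}T_3+w_{14}T_4,\qquad z(1)=e.
\]
Note that $w_{13}/W_3-w_{14}/W_4=\Delta/(W_3W_4)$. By Lemmas~\ref{speed} and~\ref{rotation},
\[
\frac{w_{12}}2\big(\|z\|^2\big)'=w_{12}\ip e{z'}=\frac{\Gamma\,\Delta\,\ip ev}{(K_1+K_2)W_3W_4\,\varepsilon}+O(1).
\]
The positive factor $(K_1+K_2)W_3W_4$ is bounded on $\mathcal W$. So this derivative is positive under (\ref{cond}), provided that $C_0$ is large enough. As $\|z(1)\|=1$, we get $\|z(\lambda)\|<1$ just below $\lambda=1$ and $\|z(\lambda)\|>1$ just above it. By (F4), this is a strict split.
\end{proof}

\end{document}
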